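# Marginal ground states and the absence of a binary phase in fully connected multi-state neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected Hebbian networks of $Q$-state neurons, trained with a fixed number of examples of each of $\alpha N$ concepts, are studied rigorously at zero temperature for every $\alpha>0$. The results concern the bottom of an energy well: either the whole configuration space, when its low-lying states have nonzero activity, or a categorization valley protected by an extensive barrier. Let $Q$ be finite, with a positive threshold if $Q\ge3$. Then, in every configuration within $o(N)$ of the minimum energy, the fraction of neurons whose local field is within a small distance $x$ of a switching point is of exact order $x^2$. Nearly degenerate minima also occur at every small scale of distance. For $3\le Q\le\infty$ and a small threshold $\theta>0$, a fraction of exact order $\theta^2$ of the neurons is in intermediate states. This holds for the ground state and for the minima in any well of the binary network, so the exactly binary region of the replica-symmetric phase diagrams does not exist. The proofs cover the Hopfield model and use no Parisi formula.

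## I. INTRODUCTION

An attractor neural network stores information in the low-lying states of an energy function built from its training patterns [1,2]. When the neurons have more than two states, a threshold $\theta$ controls how readily they leave the saturated values $\pm1$ [3]. In the categorization problem [4] the synapses are built from noisy examples, and the states of interest lie near the concepts from which the examples were drawn.

Erichsen, Theumann and Dominguez [5] worked out the replica-symmetric theory of categorization for fully connected networks of discrete and continuous neurons. In that theory the reaction of the network on each neuron lowers the threshold to an effective value $\theta'<\theta$. At zero temperature this has two consequences. For discrete neurons, the distribution of local fields has a gap around each switching point (see also [6]). For small $\theta$ the effective threshold is negative, and the phase diagrams for $Q=3$ and $Q=\infty$ both contain a region where the network is exactly binary. The authors expected order of this kind to survive beyond replica symmetry. They also found their solution unstable at zero temperature for finite $Q$, and argued that the effect is small.

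Three questions follow. Does the true ground state have a gap in its local fields? Is there a binary phase at positive threshold? And is the bottom of a categorization valley a single state, or does it have structure at arbitrarily small scales?

The Sherrington–Kirkpatrick model suggests answers. Its ground state is expected to be marginally stable, with a density of local fields that vanishes linearly at zero [7–10]. This pseudogap is tied to low-energy rearrangements of all sizes [11]. Auffinger, Chen and Zeng [12] used the Parisi formula to prove that infinitely many steps of replica-symmetry breaking are needed at zero temperature in that model.

For Hebbian networks, rigorous work has established energy barriers at small load [13] and the replica-symmetric solution in parts of the phase diagram [14]. Recently, variational formulas were obtained for the free energy of the Hopfield model [15] and of non-convex vector spin glasses [16]. Symmetry breaking in the spin-glass phase for Gaussian patterns is announced in [17]. We know of no rigorous determination of the distribution of small local fields in the ground state of a Hebbian network at extensive load.

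Here we answer the three questions, with matching upper and lower bounds. The argument compares two replicas. An exact sum rule relates the density of local fields to the rate at which weakly stable neurons take part in rearrangements. A convexity argument shows that a rearrangement needs many weakly stable neurons at its own scale. Together these force weakly stable neurons to be present at every scale.

Section II defines the model and states the results. Section III develops the mean-field identities. Section IV treats discrete neurons, and Sec. V treats multi-state and continuous neurons at small threshold. Section VI is a summary.

## II. THE MODEL

Each of $N$ neurons takes values in $\mathcal Q=\{-1,-1+\Delta,\dots,1\}$, where $\Delta=2/(Q-1)$. For $Q=\infty$ we put $\mathcal Q=[-1,1]$. There are $p=\lfloor\alpha N\rfloor$ concepts with independent uniform entries $\xi_i^\mu=\pm1$. Each has $s$ examples $\xi_i^{\mu\rho}=\xi_i^\mu\lambda_i^{\mu\rho}$. The $\lambda_i^{\mu\rho}\in[-1,1]$ are independent of each other and of the concepts, and have a common law with mean $b$ and second moment $a>0$. The synapses and the energy are

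$$
J_{ij}=\frac1N\sum_{\mu,\rho}\xi_i^{\mu\rho}\xi_j^{\mu\rho}\quad(i\ne j),\qquad J_{ii}=0,\qquad H(S)=-\frac12S\cdot JS+\theta|S|^2 , \tag{1}
$$

with $\theta\ge0$. The Hopfield model is the case $Q=2$, $s=a=b=1$.

The categorization overlap is $m(S)=\xi^1\cdot S/N$ and the dynamical activity is $a_D(S)=|S|^2/N$. For a fixed $m_0<1$ put

$$
\mathcal A=\{S\in\mathcal Q^N:\ m(S)\ge m_0\},\qquad e(S)=\frac1N\Big(H(S)-\min_{\mathcal A}H\Big).
$$

We call $\mathcal A$ a *$\delta$-well* if every $S\in\mathcal A$ with $e(S)\le\delta$ has $m(S)\ge m_0+\delta$ and $a_D(S)\ge\delta$.

For $m_0>0$ this is the energy-barrier definition of a locally stable memory [13]. For $m_0=-2$ the set $\mathcal A$ is the whole space. It is then always a well if $Q=2$. For general $Q$ it is a well whenever the ground-state energy per neuron stays below a negative constant, because $H(S)\ge-\frac12\|J\|\,|S|^2$.

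Let $Q$ be finite and let $h=JS$ be the local fields. For each direction $d=\pm1$ with $S_i+d\Delta\in\mathcal Q$, define

$$
g_i^d=\theta\Delta-d\,(h_i-2\theta S_i),\qquad g_i=\min_d g_i^d,\qquad P_S(x)=\frac1N\#\{i:g_i\le x\}. \tag{2}
$$

Moving neuron $i$ one level in direction $d$ costs the energy $\Delta g_i^d$. The *margin* $g_i$ is thus the signed distance from $h_i$ to a switching point. For $Q=2$ it equals $S_ih_i$.

Fix $\alpha>0$, $s$, the law of $\lambda$, and $\delta>0$. Positive constants $c,C$ depend on these data. In Theorems 1 and 2 they may also depend on $Q$ and $\theta$. The abbreviation w.h.p. means "with probability tending to one as $N\to\infty$".

**Theorem 1 (linear pseudogap).** *Let $Q<\infty$, and let $\theta>0$ if $Q\ge3$. Fix $0<x\le c$ and a sequence $\varepsilon_N\to0$. W.h.p., if $\mathcal A$ is a $\delta$-well, then every $S\in\mathcal A$ with $e(S)\le\varepsilon_N$ satisfies*

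$$
cx^2\le P_S(x)\le Cx^2 .
$$

**Theorem 2 (degeneracy at every scale).** *Take $Q$ and $\theta$ as in Theorem 1, and fix $0<t\le c$ and $\varepsilon>0$. W.h.p., if $\mathcal A$ is a $\delta$-well, then it contains two configurations with $e\le\varepsilon$ that differ at between $ctN$ and $tN$ sites.*

**Theorem 3 (no binary phase).** *Let $3\le Q\le\infty$ and $0<\theta\le c$. W.h.p., if $\mathcal A_2=\mathcal A\cap\{\pm1\}^N$ is a $\delta$-well of the binary network, then every minimizer $S$ of $H$ on $\mathcal A$ satisfies*

$$
c\theta^2\le1-a_D(S)\le\frac1N\#\{i:|S_i|<1\}\le C\theta^2 ,
$$

*and*

$$
c\theta^3N\le\min_{\mathcal A_2}H-\min_{\mathcal A}H\le C\theta^3N .
$$

*The constants do not depend on $Q$ or $\theta$. For global ground states the hypothesis on $\mathcal A_2$ holds automatically, with $\delta=1$.*

For comparison, replica symmetry predicts $P_S(x)=0$ for $x<(\theta-\theta')\Delta$, and $a_D=1$ whenever $\theta'<0$.

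## III. MEAN-FIELD THEORY

### A. The synaptic matrix

We condition throughout on the first concept and its examples, so that $\mathcal A$ is deterministic. Let $X$ be the $N\times ps$ matrix of examples, with rows $x_i$. Its blocks $x_i^\mu\in\mathbb R^s$, $\mu\ge2$, are independent, bounded and centered. Their covariance has the eigenvalue $\gamma_1=a+(s-1)b^2$ once and $\gamma_2=a-b^2$ with multiplicity $s-1$.

Put $J_0=\alpha sa$ and $\alpha_*=\alpha[\gamma_1^2+(s-1)\gamma_2^2]$. We replace $J$ by $XX^T/N-J_0I$. W.h.p. this changes all fields and all energies per neuron by $o(1)$.

In the *Gaussian ensemble* the first $K$ concepts are kept, forming a matrix $X_0$, and the other blocks are replaced by Gaussian ones with the same covariance. Then

$$
XX^T=X_0X_0^T+G\Sigma G^T .
$$

Here $G=(G_1,G_2)$ has independent standard Gaussian entries, and $\Sigma$ equals $\gamma_k$ on the columns of $G_k$. The block $G_k$ has $(\alpha_k+o(1))N$ columns, with $\alpha_1=\alpha$ and $\alpha_2=\alpha(s-1)$. We omit $G_2$ if $s=1$ or $\gamma_2=0$. Write $\ell(t)=\sqrt{t\log(e^2/t)}$.

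**Lemma 1.** *The following hold w.h.p. in both ensembles, for fixed $K$, with constants independent of $K$.*

*(i) $\|X\|\le C\sqrt N$ and $\max|J_{ij}|=o(1)$. Every principal submatrix obeys $\|J_{BB}\|\le C\ell(|B|/N)$. In the Gaussian ensemble the last bound also holds for $G\Sigma^2G^T/N-\alpha_*I$.*

*(ii) Uniformly in $|z|\le1$ and $L\ge0$,*

$$
\frac1N\sum_i\big(|(X_0z)_i|-L\big)_+\le Ce^{-cL^2}+o(1).
$$

*(iii) Uniformly over disjoint sets of sites $B_1,B_2$, with coordinate projections $D_1,D_2$,*

$$
\operatorname{tr}(D_1JD_2J)=\alpha_*\frac{|B_1||B_2|}N+o(N),\qquad \operatorname{tr}(D_1JD_2JD_2J)\ge-o(N).
$$

*Proof.* For a unit vector $v$, $|X^Tv|^2$ is a sum over concepts of independent subexponential variables. Bernstein's inequality, a net of $9^{|B|}$ vectors and a union bound over $B$ give (i). The first concept contributes at most $s|B|/N$. Part (ii) is the law of large numbers in the fixed dimension $Ks$, together with Hoeffding's inequality.

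For (iii), the fixed concepts change the traces by $O(K)$. The others give $\mathbb EJ_{ij}^2=(\alpha_*+o(1))/N$ and $\mathbb EJ_{ki}J_{ij}J_{jk}\ge0$ for distinct indices, so (iii) holds in expectation.

On the convex set $\|X\|\le C\sqrt N$, each trace has gradient $O(1)$ and Hessian $O(1/N)$ as a function of $X$. Adding and subtracting $C\|X\|_F^2/N$ writes it as a difference of convex $O(1)$-Lipschitz functions, which extend to all matrices. Such functions of independent bounded or Gaussian blocks deviate from their means by $t$ with probability at most $Ce^{-ct^2}$ [18]. Taking $t=\varepsilon N$ pays for the $3^N$ choices of sets. This use of convex concentration follows [19]. ∎

The next lemma is a quantitative form of the stability argument of [8]. It constructs a rearrangement that gains energy, even though each neuron may move in only one direction.

**Lemma 2.** *Fix $0<\omega\le1/4$ and put $\bar\omega=\omega(3/2-\omega)$. W.h.p., in both ensembles, for every $F\in[-1,1]^N$ there is a random vector $u$ with $u_i\in\{0,\operatorname{sgn}F_i\}$, $\mathbb E_uu=\bar\omega F$ and*

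$$
\mathbb E_u\,u\cdot Ju\ge\bar\omega^2F\cdot JF+cN(\omega\bar F)^{3/2}\sqrt{\log(1/\omega)}-o(N),\qquad\bar F=\frac1N\sum_i|F_i| . \tag{3}
$$

*Proof.* Conjugating $J$ by signs preserves the properties that we use, so let $F\ge0$. We may assume that $\bar F$ is bounded away from zero, since otherwise independent $u_i$ suffice.

Independently put site $i$ in $B_1$ with probability $\omega F_i$ and in $B_2$ with probability $(1-\omega)F_i$. Set

$$
\sigma_i^2=\sum_{j\in B_1}J_{ij}^2,\qquad\sigma^2=2\alpha_*\omega\bar F,\qquad B_2'=\{i\in B_2:\sigma_i\le\sigma\}.
$$

By Lemma 1(iii) and Markov's inequality, $|B_2'|\ge\bar FN/3$ with probability tending to one.

Take independent standard Gaussians $Z_i$. For $i\in B_2'$ let

$$
Y_i=\sigma^{-1}\sum_{j\in B_1}J_{ij}Z_j+(1-\sigma_i^2/\sigma^2)^{1/2}Z_i ,
$$

and let $Y_i=Z_i$ otherwise. Define $z_\omega$ by $\mathbb P(Z_1>z_\omega)=\omega$. Put $u_i=\mathbf 1\{Y_i>0\}$ on $B_1$, $u_i=\mathbf 1\{Y_i>z_\omega\}$ on $B_2$, and $u_i=0$ elsewhere.

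Given the sets, the mean of $u_i$ depends only on the set containing $i$. These conditional means therefore contribute $\bar\omega^2F\cdot JF+o(N)$ to Eq. (3).

The correlations $c_{ij}$ of the $Y_i$ satisfy $\sum c_{ij}^2=O(N)$. In the Hermite expansion of the conditional covariance of $u_i$ and $u_j$, the terms beyond the first are $O(c_{ij}^2)$. Since $\max|J_{ij}|=o(1)$, the covariances contribute

$$
2\phi(0)\phi(z_\omega)\sigma^{-1}\operatorname{tr}(D_1JD_2J)+\phi(z_\omega)^2\sigma^{-2}\operatorname{tr}(D_1JD_2JD_2J)+o(N).
$$

Here $\phi$ is the Gaussian density and $D_2$ projects on $B_2'$. Now use Lemma 1(iii) and $\phi(z_\omega)\ge c\omega\sqrt{\log(1/\omega)}$. ∎

### B. Reduction to Gaussian crosstalk

The idea of keeping finitely many patterns and making the rest Gaussian is used for the Hopfield free energy in [15]. We need a version that also follows the local fields. Let $V_0(S)=\sum_if(h_i,S_i)$, where $f$ and its first three derivatives in $h$ are bounded.

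**Lemma 3.** *Let $\mathcal B$ be a nonempty deterministic set of configurations over a finite alphabet in $[-1,1]$. For fixed $0\le t\le1$ put $\mathcal E(t)=N^{-1}\min_{\mathcal B}(H-tV_0)$. There are deterministic numbers $E_{N,K}$ and $\epsilon_K\to0$ such that, for each $K$, w.h.p. in both ensembles,*

$$
|\mathcal E(t)-E_{N,K}|\le C_ft^2+\epsilon_K .
$$

*The same holds for a set of pairs of configurations, with the two energies added.*

*Proof.* We have

$$
-H(S)=\max_{|z|\le C}\Big[S\cdot Xz-\frac N2|z|^2\Big]-\Big(\theta+\frac{J_0}2\Big)|S|^2 .
$$

Evaluate $V_0$ at $Xz-J_0S$ instead of $h$. This changes the maximum by at most $C_ft^2N$, because $V_0$ is $C_fN$-Lipschitz in $z$. The objective now has the form $\sum_iU(S_i,x_i\cdot z)-N|z|^2/2$, where $U$ has three bounded derivatives in its second argument.

For a set $I\ni1$ of $K$ concepts, let $Y_I$ be the maximum under the constraints $|z^\mu|\le C/\sqrt K$ for $\mu\notin I$. The unconstrained maximum is $\max_IY_I$.

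In the original ensemble, changing $x_i^\mu$ lowers $Y_I$ by at most $C|z^\mu|$, evaluated at a maximizer. The squares of these bounds sum to at most $CN$. This implies $\operatorname{Var}Y_I\le CN$ and $\mathbb P(Y_I>\mathbb EY_I+r)\le e^{-cr^2/N}$ (the Efron–Stein inequality and Theorem 6.7 of [18]). There are at most $N^K$ sets $I$, and all give the same law. Hence $\max_IY_I=\mathbb EY_{\{1,\dots,K\}}+o(N)$ in probability.

In the Gaussian ensemble, rotation invariance lets us choose a maximizer whose Gaussian components are uniformly oriented within each eigenspace of $\Sigma$. It satisfies the constraints for $I=\{1,\dots,K\}$ w.h.p. The variance bound holds there too.

It remains to compare the two expectations. Restrict $z$ to an $\varepsilon$-net of the constrained set, and replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$. The error is at most $CN[\varepsilon+\beta^{-1}\log(1/\varepsilon)]$.

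Interpolate the blocks $\mu>K$ as $\sqrt r\,x_i^\mu+\sqrt{1-r}\,\tilde x_i^\mu$, with $\tilde x_i^\mu$ Gaussian. In the $r$-derivative, integrate by parts in $\tilde x_i^\mu$ and Taylor expand in $x_i^\mu$. The second-order terms cancel. Third derivatives in one block are bounded by $C_\beta\langle|z^\mu|^3\rangle$, and changing a bounded block alters the weights by a bounded factor. The derivative is therefore at most

$$
C_\beta N\,\mathbb E\Big\langle\sum_{\mu>K}|z^\mu|^3\Big\rangle\le C_\beta N/\sqrt K
$$

in absolute value. Let $K\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$. For pairs, use two vectors $z$. ∎

### C. Two replicas at low temperature

From here to the end of Sec. IV B we work in the Gaussian ensemble, with $Q$ and $\theta$ as in Theorem 1. To each large integer $\beta$ attach an arbitrary $K=K(\beta)$, and assume that $\mathcal A$ is a $\delta$-well w.h.p. Freeze $X_0$ at values for which this and Lemma 1 hold with conditional probability tending to one. Constants do not depend on $\beta$, $K$ or $f$, except that terms carrying a factor $\kappa=\beta^{-1/2}$ may depend on $f$.

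Put

$$
\zeta_k=G_k^TS/N,\qquad r_k=|\zeta_k|^2,\qquad w=\Sigma G^TS/N .
$$

Then

$$
h=Gw+X_0X_0^TS/N-J_0S,\qquad\nabla_GH=-Sw^T. \tag{4}
$$

Let $\langle\cdot\rangle$ denote the Gibbs average on $\mathcal A$ with weights

$$
Z^{-1}\exp(-\beta H+\kappa V),\qquad V=V_0+\kappa\sum_{j\ge1}2^{-j}t_jO_j,\qquad t_j\in[0,1]. \tag{5}
$$

The observables $O_j$ are $Nr_k$, $|S|^2$, and sums $\sum_if_j(h_i,S_i)$. The $f_j$ form a convergence-determining family and are bounded by one, together with two derivatives. On $\|G\|\le C\sqrt N$, the function $V$ has gradient $O(\sqrt N)$ and Hessian $O(1)$ in $G$. Elsewhere these bounds grow polynomially in $\|G\|/\sqrt N$.

The small terms in $V$ serve to make the observables concentrate. The function $\log Z$ is convex in each $t_j$, has mean slope $O(N)$, and has variance $O_\beta(N)$ by the Gaussian Poincaré inequality. The standard convexity argument (proof of Theorem 3.3 in [20]) then gives

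$$
\int_0^1\mathbb E\big\langle|O_j-\mathbb E\langle O_j\rangle|\big\rangle\,dt_j=o(N).
$$

We choose $(t_j)$, depending on $N$ and $\beta$, so that the integrand is $o(N)$ for every $j$. Thus $a_D$, $r_k$ and the empirical law of $(h_i,S_i)$ concentrate. Since $|\mathcal A|\le Q^N$, a sample also has $e(S)\le C/\beta$ w.h.p. In particular $m(S)\ge m_0+\delta$ and $a_D(S)\ge\delta$.

Draw two replicas $S,S'$, and replace $S'$ by $-S'$ if $S\cdot S'<0$. This preserves its energy, its margins and the matrix $S'w'^T$. Describe the pair by

$$
v=S'-S,\qquad A=\{i:v_i\ne0\},\qquad\tau=\frac{|A|}N,
$$

$$
\bar g=\frac1{|A|}\sum_{i\in A}(g_i)_+,\qquad\nu(x)=\frac1N\#\{i\in A:g_i\le x\}.
$$

Thus $\tau$ is the size of the rearrangement and $\bar g$ is the mean margin of the neurons in it. Unprimed quantities refer to $S$. Define the *average* and the *rate* of an observable by

$$
\mathsf E[Y]=\lim_{\beta\to\infty}\lim_{N\to\infty}\mathbb E\langle Y\rangle,\qquad\mathcal R[Y]=\lim_{\beta\to\infty}\lim_{N\to\infty}\beta\,\mathbb E\langle Y\rangle .
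$$

Limits are taken along ultrafilters, so they exist, and $N$ may be confined to any prescribed subsequence. Let $P$ be the limiting distribution function of the margins. No mass escapes, because $\sum g_i^2\le CN$.

Call $Y$ *negligible* if $\mathcal R[|Y|]=0$. Errors that vanish in mean as $N\to\infty$ at fixed $\beta$ are negligible. A property holds for *almost all pairs* if $\tau$ times the indicator of its failure is negligible. If $Y$ is negligible and $\eta>0$, then $|Y|\le\eta\tau$ for almost all pairs.

Let $\Pi$ be the orthogonal projection on the span of $(\zeta_1,0)$ and $(0,\zeta_2)$. It commutes with $\Sigma$.

**Lemma 4.**

*(i) $r_k\ge c$ w.h.p., and $\mathcal R[\tau]\le C$. The mean entropy of the measure (5) is at most $CN\beta^{-1}\log\beta+o(N)$.*

*(ii) $e(S)$ is negligible. So are $N^{-1}\sum_i|g_i|\mathbf 1\{g_i<-\eta\}$ for each $\eta>0$, and $N^{-1}\sum_{i\in A}(g_i)_-$. The same holds for $S'$.*

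*(iii) Up to negligible errors, $|w\cdot(w-w')|\le C\tau$ and $|\Pi G^Tv|/N\le C\tau$.*

*Proof.* For a smooth matrix field $M(S,G)$ of Frobenius norm $O(\sqrt N)$, Gaussian integration by parts gives

$$
\mathbb E\langle G\cdot M-\operatorname{div}M\rangle=\beta\,\mathbb E\big\langle M\cdot(Sw^T-S'w'^T)\big\rangle+O(\kappa N). \tag{6}
$$

Take $M=S\zeta_k^T$ on block $k$ and zero on the other block. With $q=S\cdot S'/N\ge0$ this yields

$$
\mathbb E\langle r_k-\alpha_ka_D\rangle=\beta\gamma_k\,\mathbb E\langle a_Dr_k-q\,\zeta_k\cdot\zeta_k'\rangle+O(\kappa)+o(1).
$$

By concentration, the last bracket is at least $r_k(a_D-q)\ge r_k\Delta^2\tau/2$, up to $o(1)$. Hence $r_k\ge c$ and $\beta\mathbb E\langle\tau\rangle\le C$. Given $G$, some fixed configuration is, up to sign, at mean Hamming distance at most $N\langle\tau\rangle$ from a sample. Subadditivity and concavity of the entropy complete (i).

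Next, $\log Z$ equals $-\beta\langle H\rangle+\kappa\langle V\rangle$ plus the entropy, and it is at least $-\beta\min_{\mathcal A}H-O(\kappa N)$. Thus $\mathcal R[e]=0$.

Move each neuron of $D=\{i:g_i<-\eta\}$ one level in its cheapest direction, independently with probability $\omega$. The mean energy change is at most

$$
-\omega\Delta\sum_{i\in D}|g_i|+C\omega^2|D|+o(N).
$$

For small $\omega=\omega(\eta,\delta)$ the second term is at most half the first in size, and the new configuration lies in $\mathcal A$ except with exponentially small probability. So $N^{-1}\sum_D|g_i|\le C_\eta e(S)+o(1)$. Finally $\mathcal R[N^{-1}\sum_A(g_i)_-]\le\eta\mathcal R[\tau]$ for every $\eta$. This proves (ii).

Part (iii) follows from $2\zeta_k\cdot(\zeta_k'-\zeta_k)=r_k'-r_k-|\zeta_k'-\zeta_k|^2$, together with $|\zeta_k'-\zeta_k|^2\le C\tau$ and $r_k\ge c$. ∎

**Lemma 5 (sum rule).** *Let $\psi$ decrease smoothly from $1$ to $0$ on a bounded interval and vanish on $[x,\infty)$, where $x>0$. Put $F_i=\sum_dd\,\psi(g_i^d)$, with the sum over admissible directions. For every $L\ge0$,*

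$$
\bigg|\,\mathsf E\Big[\frac1N\sum_{i,d}|\psi'(g_i^d)|\Big]-\mathcal R\Big[\frac{F\cdot v}N\Big]\bigg|\le C(1+x+L)P(x)+Ce^{-cL^2}. \tag{7}
$$

*Proof.* Use Eq. (6) with $M=Fw^T$. Since $\partial h_i/\partial G_{ij}=w_j+\Sigma_{jj}G_{ij}S_i/N$,

$$
\operatorname{div}M=|w|^2\sum_{i,d}|\psi'(g_i^d)|+J_0F\cdot S+o(N).
$$

Also $G\cdot M=F\cdot Gw$, and

$$
M\cdot(Sw^T-S'w'^T)=-|w|^2F\cdot v+(F\cdot S')\,w\cdot(w-w').
$$

The quantity $|w|^2$ concentrates and is at least $c$. We have $|F_i|\le\psi(g_i)$, so by Lemma 4 the terms containing $F\cdot S$ and $F\cdot S'$ contribute $O(P(x))$.

To bound $F\cdot Gw$, use Eq. (4) and $|h_i|\le C+|g_i|$. Negative margins contribute nothing, by Lemma 4(ii). The field $X_0X_0^TS/N$ contributes at most $LP(x)+Ce^{-cL^2}$, by Lemma 1(ii). ∎

We have $F\cdot v/N\le2\nu(x)\le2\tau$, and $\psi$ may drop on any interval to the left of $x$. Hence $P$ is locally Lipschitz, and

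$$
P'(x')\le2\mathcal R[\nu(x)]+C(1+x+L)P(x)+Ce^{-cL^2}\quad\text{for a.e. }x'<x. \tag{8}
$$

With Lemma 4(ii) this gives $P(0)=0$ and $P(x)\le Cx$. By concentration, $|P_S(x)-P(x)|\le\eta$ for almost all pairs, for each $x$ and $\eta>0$.

There is also a deterministic relation between the two replicas. For $i\in A$ and $d=\operatorname{sgn}v_i$, Eq. (2) gives

$$
g_i^d(S)+g_i^{-d}(S')=d\,(Jv)_i-2\theta(|v_i|-\Delta)\le d\,(Jv)_i . \tag{9}
$$

Multiply by $|v_i|$ and sum. Lemmas 4(ii) and 1(i) then give, up to a negligible error,

$$
\Delta\,\tau\bar g\le\frac{v\cdot Jv}N\le C\tau\ell(\tau). \tag{10}
$$

### D. The crosstalk seen from one replica

The logarithm in $\ell$ is too large for our purpose. To remove it we condition on the fields of one replica, in the spirit of Bolthausen's conditioning method [21].

Condition on $S$, $G^TS$ and $G\Pi$. These determine $h$ and the numerator in Eq. (5). The remaining matrix $\tilde G=G(I-\Pi)$ lies in the linear space $\{Y:S^TY=0,\ Y\Pi=0\}$. Its conditional density there is proportional to

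$$
\exp\Big(-\frac12\|\tilde G\|_F^2-\log Z\Big). \tag{11}
$$

This density is even, because $Z$ depends only on the matrices $G_kG_k^T$. Moreover $-H$ is convex in $G$ for every configuration. Hence $\nabla^2\log Z\succeq-O(\kappa)$ on the convex set where all $\|G_k\|\le C\sqrt N$, and this set is also invariant under $\tilde G\to-\tilde G$.

Restricted to that set, which contains $G$ w.h.p., the law (11) is therefore centered and $\sigma$-strongly log-concave, with $\sigma=1-O(\kappa)$. Under such a law a $1$-Lipschitz function has variance at most $1/\sigma$, and exceeds its mean by $t$ with probability at most $e^{-\sigma t^2/2}$ [22]. For any vector $v$ determined by the conditioning it follows that

$$
|\Sigma^{1/2}\tilde G^Tv|\le|v|\Big[(1+O(\kappa))\sqrt{J_0N}+C\sqrt t\Big] \tag{12}
$$

with conditional probability at least $1-e^{-t}$.

## IV. NETWORKS WITH DISCRETE NEURONS

### A. Stability: the upper bound

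Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Choose a small constant $x_0$, with $2x_0<\theta\Delta$ if $Q\ge3$. For $0<x\le x_0$ each neuron has at most one direction with $g_i^d\le2x$. Let $d_i$ be its cheapest direction, and put

$$
F_i=d_i\chi(g_i/x),\qquad\Gamma(x)=\mathcal R\Big[\frac1N\sum_i|F_iv_i|\Big],\qquad\Phi(x)=\Big(-\mathsf E\Big[\frac{F\cdot JF}N\Big]\Big)_+ .
$$

The quantity $\Gamma$ is the rate at which weakly stable neurons move. The quantity $\Phi$ measures how much they obstruct one another. Such frustration is known from the Sherrington–Kirkpatrick model [10], and it must be controlled before Lemma 2 gives a sharp bound.

**Proposition 6.** *For all $x>0$,*

$$
P(x)\le Cx^2,\qquad\mathcal R[\tau\mathbf 1\{\bar g\le x\}]\le Cx .
$$

*Moreover $\Phi(x)\le Cx^3$ for $x\le x_0$.*

*Proof. Step 1: stability.* Write $\bar F=\int\chi(g/x)\,dP(g)$, which lies between $P(x)$ and $P(2x)$. Take $u$ from Lemma 2. Since $P(2x)\le Cx$ and $x_0$ is small, $S+\Delta u\in\mathcal A$. Therefore

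$$
-Ne(S)\le H(S+\Delta u)-H(S)=\Delta\sum_ig_i|u_i|-\frac{\Delta^2}2u\cdot Ju .
$$

Averaging gives, for $0<\omega\le1/4$,

$$
(\omega\bar F)^{3/2}\sqrt{\log(1/\omega)}\le C\omega\bar Fx+C\omega^2\Phi(x). \tag{13}
$$

Rounding $F$ at random to a vector with entries $0,\pm1$ and using Lemma 1(i), we get $\Phi\le C\bar F\ell(\bar F)$. If $\bar F>0$, choose $\omega=c/\log(e^2/\bar F)$ with $c$ small. The last term of Eq. (13) is then absorbed, leaving $\bar F\le Cx^2\log(e^2/\bar F)$. In particular,

$$
P(x)\le Cx^{3/2}. \tag{14}
$$

*Step 2: rates.* Let $\bar P\in(0,1]$ be any upper bound for $P(2x)$. Define

$$
\Omega(t)=\mathcal R[\tau]+\mathcal R\big[\tau\log(e^2/\tau)\mathbf 1\{\tau\ge t\}\big]\le C\log(e^2/t).
$$

Lemma 5, with $L=C\sqrt{\log(e^2/\bar P)}$, gives $\mathcal R[F\cdot v/N]\le C\bar P/x+C\bar P^{1/2}$.

To pass to $\Gamma$ we must count the sites with $F_iv_i<0$. There are none for $Q=2$. For $Q\ge3$ such a site has $g_i^{\operatorname{sgn}v_i}\ge\theta\Delta$. By Eq. (9) and Lemma 4(ii), all but a negligible fraction of these sites have $|(Jv)_i|\ge\theta\Delta/2$. By Lemma 1(i), their fraction among all $N$ sites is at most $C\min\{\bar P,\tau\ell(\tau)^2\}$.

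This minimum is at most $C\bar P^{1/2}\tau$ when $\tau<\bar P$. It is at most $\bar P^{1/2}\tau\log(e^2/\tau)$ otherwise. Thus

$$
\Gamma(x)\le C\bar P/x+C\bar P^{1/2}\big(1+\Omega(\bar P)\big). \tag{15}
$$

If $\bar g\le x/2$, then $\nu(x)\ge\tau/2$. Hence

$$
\mathcal R[\tau\mathbf 1\{\bar g\le x/2\}]\le C\Gamma(x). \tag{16}
$$

Equations (14) and (15) give $\Gamma(x)\le Cx^{1/2}$. Equations (10) and (16) then give $\mathcal R[\tau\mathbf 1\{\tau\le t\}]\le Ct^{1/5}$. Summing over the finitely many dyadic ranges of $\tau$ above $t$, we find $\Omega(t)\le C$ uniformly in $t$.

*Step 3: frustration.* Let $F^\perp$ be the component of $F$ orthogonal to $S$. Integrate by parts in the density (11), using the matrix field $F^\perp F^T\tilde G\Sigma$. Its divergence is $|F^\perp|^2(J_0N+o(N))$. Since $\tilde G^TS'=\tilde G^Tv$, we obtain

$$
\mathsf E\Big[\frac{|\Sigma^{1/2}\tilde G^TF|^2}{N^2}-J_0\frac{|F^\perp|^2}N\Big]=-\mathcal R\Big[\frac{F^\perp\cdot v}N\;\frac{F^T\tilde G\Sigma^2\tilde G^Tv}{N^2}\Big]. \tag{17}
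$$

We have $XX^T\succeq\tilde G\Sigma\tilde G^T$ and $|F|^2-|F^\perp|^2\le C\bar P^2N$. So the left side is at most $\mathsf E[F\cdot JF/N]+C\bar P^2$.

Put $n=N^{-1}\sum_i|F_iv_i|\le C\min(\bar P,\tau)$. The first factor on the right of Eq. (17) is at most $n+C\bar P\tau$ in absolute value. In the second, write $\tilde G\Sigma^2\tilde G^T=G\Sigma^2G^T-G\Sigma^2\Pi G^T$. By Lemmas 1(i) and 4(iii), that factor is at most

$$
Cn+C\sqrt{\bar P\tau}\,\ell(\bar P+\tau)
$$

in absolute value, up to a negligible error.

For $\tau<\bar P$ the product of the two factors is at most $C\bar Pn+C\bar P^2\tau$. For $\tau\ge\bar P$ it is at most $C\bar Pn+C\bar P^{3/2}\tau\log(e^2/\tau)$. Step 2 now gives

$$
\Phi(x)\le C\bar P^2/x+C\bar P^{3/2}. \tag{18}
$$

*Step 4: conclusion.* Let $\Lambda\ge4/x_0^2$. Suppose that $P(x)>\Lambda x^2$ for some $x=2^{-j}x_0$, and take the largest such $x$. Then $\bar F$ and $\bar P=P(2x)$ both lie in $[\Lambda x^2,4\Lambda x^2]$. Equation (18) gives $\Phi\le C\Lambda^2x^3$.

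With $\omega=1/\Lambda$, Eq. (13) becomes $\sqrt{\log\Lambda}\le C$. This is false for a large constant $\Lambda$. Hence $P(x)\le Cx^2$, and Eqs. (15), (16) and (18) give the other two claims. ∎

### B. Marginality: the lower bound

Define

$$
W(y)=\int e^{-g/y}\,dP(g).
$$

Proposition 6 gives $W(y)\le Cy^2$ and, for $U\ge1$,

$$
W(y)\le P(Uy)+Cy^2U^2e^{-U}. \tag{19}
$$

Also $W(1)\ge c$, because the margins have bounded second moment.

Call a dyadic scale $y=2^{-j}$, $j\ge1$, *active* if $\mathcal R[\tau\mathbf 1\{y<\bar g\le2y\}]>0$.

**Lemma 7.** *At an active scale, $W(y)\ge cy^2$. Almost all pairs with $y<\bar g\le2y$ satisfy $cy^2\le\tau\le Cy^2$.*

*Proof.* Put $W_S=N^{-1}\sum_ie^{-(g_i)_+/y}$. To each possible difference $v$, with support $A$ of size $k$, assign the weight

$$
\pi(v)=\frac{k!}{(N+1)Q^k}\prod_{i\in A}\frac{e^{-(g_i)_+/y}}{NW_S}.
$$

These weights sum to at most one, and they are determined by the conditioning of Sec. III D. Apply Eq. (12) with $t=\log(1/\pi(v))+\sqrt N$. W.h.p. it then holds for all $v$ at once.

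Suppose that $\bar g\le2y$. The bound $k!\ge(k/e)^k$ gives

$$
\frac1N\log\frac1{\pi(v)}\le I+o(1),\qquad I=\tau\log\frac{e^3QW_S}\tau .
$$

Jensen's inequality gives $W_S\ge e^{-2}\tau$. Hence $\tau\le I\le CW_S\le C$.

Now decompose

$$
\frac{v\cdot Jv}N=\frac{|\Sigma^{1/2}\tilde G^Tv|^2-J_0N|v|^2}{N^2}+\frac{|\Sigma^{1/2}\Pi G^Tv|^2}{N^2}+\frac{|X_0^Tv|^2}{N^2}.
$$

Up to negligible errors, the three terms are bounded as follows:

- the first by $C\tau\sqrt I+O(\kappa)\tau$, by Eq. (12);
- the second by $C\tau^2$, by Lemma 4(iii);
- the third by $C\tau^2\log(e^2/\tau)$, by Lemma 1(ii).

The last two bounds are at most $C\tau\sqrt I$. By the first inequality in Eq. (10), almost all pairs with $y<\bar g\le2y$ therefore satisfy

$$
y^2\le C\tau\log\frac{e^3QW_S}\tau\le CW_S .
$$

If $y$ is active, concentration of $W_S$ gives $W(y)\ge cy^2$. Inserting $W_S\le Cy^2$ in the first inequality gives $\tau\ge cy^2$. Finally $\tau\le2\nu(4y)\le2P_S(4y)\le Cy^2$. ∎

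**Proposition 8.** *Every interval $[cy,y]$ with $0<y\le1$ contains an active scale. Consequently $P(x)\ge cx^2$ for $0<x\le1$.*

*Proof.* Choose $\eta>0$ such that $W(y)\ge\eta y^2$ both at $y=1$ and at all active scales. Let $y$ be one of these scales. We show that one of $y/2,\dots,2^{-k}y$ is active, for a constant $k$.

Suppose not. Then almost all pairs have $\bar g\le2^{-k}y$ or $\bar g>y$. We bound the contribution of each class to $\mathcal R[\nu(x)]$, for any $x>0$.

The first class contributes at most $C2^{-k}y$, by Proposition 6 and $\nu(x)\le\tau$.

In the second class, consider the pairs with $y'<\bar g\le2y'$ for a dyadic $y'\in[y,1/2]$. Since $\nu(x)\le P_S(x)$, Lemma 7 gives $\nu(x)\le C\tau P_S(x)/y'^2$. By Proposition 6 these pairs contribute at most $CP(x)/y'$. Almost all pairs with $\bar g>1$ have $\tau\ge c$, by Eq. (10), so they contribute at most $CP(x)$. Summing,

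$$
\mathcal R[\nu(x)]\le C2^{-k}y+CP(x)/y .
$$

Insert this in Eq. (8) with $L=U^2/y$, where $U\ge1$. For a.e. $x\in[0,Uy]$,

$$
P'(x)\le Cy\big(2^{-k}+e^{-cU^4}\big)+CU^2P(x)/y .
$$

Since $P(0)=0$, Gronwall's inequality and Eq. (19) give

$$
\eta\le\frac{W(y)}{y^2}\le C\big(2^{-k}+e^{-cU^4}\big)e^{CU^3}+CU^2e^{-U}.
$$

Choose first $U$ and then $k$ to be large constants. This is a contradiction, and iteration from $y=1$ proves the first claim.

With the same $U$, Eq. (19) gives $P(Uy)\ge cy^2$ at every active scale. Monotonicity of $P$ gives the second claim. ∎

### C. Return to the original patterns

Being a well is a comparison between the minima of $H$ on two deterministic sets, namely $\mathcal A$ and its subset where $m<m_0+\delta$ or $a_D<\delta$. Suppose that, along a subsequence, $\mathcal A$ is a $\delta$-well with probability bounded below in the original ensemble. By Lemma 3, for large $K$ it is then w.h.p. a $\delta/2$-well in the Gaussian ensemble. So the preceding results apply along that subsequence.

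If one of the theorems fails, it fails along a subsequence with probability bounded below. This remains true after conditioning on a suitable realization of the first concept and its examples.

*Proof of Theorem 1.* For $x\le x_0$, take $V_0=\pm\sum_i\chi(g_i/x)$ with either sign. This is a smooth function of the fields. Let $v_0$ be a real number. Suppose that, with probability bounded below, $\mathcal A$ is a $\delta$-well containing some $S$ with $e(S)\le\varepsilon_N$ and $V_0(S)\ge v_0N$.

Put $t=\kappa/\beta$ and choose $K(\beta)$ so large that $\epsilon_K\le t^2$ in Lemma 3, applied to $\mathcal B=\mathcal A$ at $t$ and at $0$. In the Gaussian ensemble, w.h.p.,

$$
\mathcal E(t)\le\mathcal E(0)-tv_0+O(t^2).
$$

We freeze $X_0$ so that this also holds conditionally. The largest term of $Z$ and the entropy bound of Lemma 4 give, in mean and up to $o(1)$,

$$
-\beta\mathcal E(t)-O(\kappa^2)\le\frac{\log Z}N\le-\beta\mathcal E(0)+\kappa\frac{\langle V_0\rangle}N+O(\kappa^2)+C\frac{\log\beta}\beta .
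$$

Combine these inequalities, divide by $\kappa=\beta^{-1/2}$, and pass to the limit. The result is $\mathsf E[V_0/N]\ge v_0$.

By Propositions 6 and 8, $\int\chi(g/x)\,dP$ lies between $cx^2$ and $Cx^2$. Using both signs, we conclude that the same bounds hold w.h.p., with adjusted constants, for $N^{-1}\sum_i\chi(g_i/x)$ at every $S\in\mathcal A$ with $e(S)\le\varepsilon_N$. This sum lies between $P_S(x)$ and $P_S(2x)$. ∎

*Proof of Theorem 2.* Take $V_0=0$ and $K(\beta)\to\infty$. By Proposition 8 and Lemma 7, the pairs with $ct\le\tau\le t$ have positive rate. So for arbitrarily large $\beta$, along a further subsequence, the Gaussian ensemble has such a pair with probability bounded below, with both energies within $CN/\beta$ of the minimum.

Both members lie in $\mathcal A$ even if the sign of $S'$ was reversed, since $m(S)\ge m_0+\delta/2$ and $t$ is small. Apply Lemma 3 to $\mathcal A$ and to the set of pairs in $\mathcal A$ at these distances. For large $\beta$ it shows that the original ensemble w.h.p. has such a pair with $e\le\varepsilon$. Hence the theorem cannot fail along any subsequence. ∎

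## V. MULTI-STATE AND CONTINUOUS NEURONS AT SMALL THRESHOLD

We now prove Theorem 3. Write

$$
H(S)=H_0(S)+\theta N-\theta N\big(1-a_D(S)\big),\qquad H_0(S)=-\frac12S\cdot JS. \tag{20}
$$

Given $S\in\mathcal A$, round its entries independently to $\pm1$, preserving their means. This changes $H_0/N$ and $m$ by $o(1)$. Reversing $o(N)$ further entries puts the result in $\mathcal A_2$. Hence

$$
H_0(S)\ge\min_{\mathcal A_2}H_0-o(N). \tag{21}
$$

A minimizer of $H$ on $\mathcal A$ has $H_0(S)\le\min_{\mathcal A_2}H_0+\theta N$. For $\theta<\delta/2$, the same rounding and the well property show that it has $m(S)\ge m_0+\delta/2$.

*Upper bound.* Let $S$ be a minimizer. Let $B$ be the set of its intermediate neurons, or a subset of size $\lfloor\delta N/4\rfloor$ if there are more than that. For $v\in\{0,\pm1\}^N$ supported on $B$, both $S+tv$ and $S-tv$ belong to $\mathcal A$. Here $t=\Delta$ for finite $Q$, and $t>0$ is sufficiently small for $Q=\infty$. Adding the two energy differences gives

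$$
v\cdot Jv\le2\theta|B|+o(N).
$$

Take $v=u-u'$, where $u,u'$ are independent copies of the vector in Lemma 2, with $F=\mathbf 1_B$ and $\omega=1/4$. Then

$$
c\Big(\frac{|B|}N\Big)^{3/2}\le2\theta\frac{|B|}N+o(1),
$$

so $|B|\le C\theta^2N$. For small $\theta$ this is less than $\lfloor\delta N/4\rfloor$, so $B$ contains all the intermediate neurons. Equations (20) and (21) now give the upper bound on the energy difference.

*Lower bound.* Let $\sigma_0$ be the smallest nonnegative element of $\mathcal Q$, so that $\sigma_0\le1/3$. Apply Sec. IV to the binary network, with $V_0=0$ and $K(\beta)\to\infty$. For a binary sample $S$ we have $F_i=-S_i\chi(g_i/x)$.

Replace each $S_i$ by $\sigma_0S_i$, independently with probability $|F_i|$. For small $x$ the new configuration lies in $\mathcal A$. The mean increase of $H_0/N$ is

$$
\frac{1-\sigma_0}N\sum_ig_i|F_i|-\frac{(1-\sigma_0)^2}{2N}F\cdot JF+o(1).
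$$

By Proposition 6 its limiting average is at most $2xP(2x)+\Phi(x)\le Cx^3$. By Proposition 8 the limiting average of $1-a_D$ is at least $\frac89P(x)\ge cx^2$.

Choose $x$ to be a small constant multiple of $\theta$. By Eq. (20), the mean energy per neuron then falls by at least $c\theta^3$. Since $\mathsf E[e]=0$, the Gaussian minimum over the alphabet $\{\pm1,\pm\sigma_0\}$ lies below the binary minimum by at least this amount, in the limit.

Lemma 3 transfers both minima to the original ensemble, as in Sec. IV C. W.h.p., whenever $\mathcal A_2$ is a $\delta$-well,

$$
\min_{\mathcal A}H\le\min_{\mathcal A_2}H-c\theta^3N .
$$

By Eqs. (20) and (21), every minimizer has $1-a_D\ge c\theta^2$. The inequality $1-a_D\le N^{-1}\#\{i:|S_i|<1\}$ is immediate. All constants came from the binary network and from Lemma 2, so they do not depend on $Q$. ∎

## VI. SUMMARY AND CONCLUDING REMARKS

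We have shown that the bottom of an energy well of a Hebbian network with finitely many neuron states is marginally stable, at every positive load. For $Q\ge3$ this requires a positive threshold. The gap of the replica-symmetric theory is replaced by a linear pseudogap, which is shared by all configurations within $o(N)$ of the minimum. Nearly degenerate minima exist at every small scale of distance, so their mutual distances are not confined to finitely many values. These statements hold in the retrieval wells of the Hopfield model, however small the fixed load.

The weakly stable neurons respond to an arbitrarily small threshold. The exactly binary regions in Figs. 1 and 6 of Ref. [5] therefore shrink to the axis $\theta=0$. A weaker form of the order anticipated there does survive, since the fraction of intermediate neurons grows only as $\theta^2$.

Several problems remain open. We have not determined the constants, or shown that $P(x)/x^2$ has a limit. Our lower constants may be very small at low load, so the results are compatible with good numerical accuracy of the replica-symmetric overlaps. For metastable states we have assumed the barrier and have not computed the load at which it disappears. Finally, the theorems concern the bottom of a well. It would be of interest to know whether the states reached by the zero-temperature dynamics obey the same laws.
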